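\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale=0.75]{geometry}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Kor}[The]{Corollary}
\newtheorem*{TheA}{Theorem A}
\newtheorem*{TheB}{Theorem B}
\theoremstyle{definition}
\newtheorem{Bem}[The]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{The number of blocks in the block bootstrap\\ for long-range dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the empirical process of a subordinated Gaussian sequence with memory parameter $D$ and Hermite rank one. It is shown that the block bootstrap should draw about $(n/l)^D$ blocks of length $l$, not $n/l$. With this number it is second-order correct for every $0<D<1$, while the usual number gives no improvement over the normal approximation. The number can be estimated, and for $D<1/2$ the result extends to a studentized statistic. With the same number of blocks the bootstrap also reproduces large deviations of the Kolmogorov--Smirnov statistic.

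\medskip\noindent\textbf{Keywords:} long-range dependence, bootstrap, empirical process, Edgeworth expansion, large deviations.
\end{abstract}

\section{Introduction}

A main argument for the bootstrap is that it can be more accurate than the normal approximation. For independent data Singh \cite{Sin} showed that it captures the first term of the Edgeworth expansion, a property known as second-order correctness. Under weak dependence the block bootstrap of K\"unsch \cite{Kue} shares this property, see G\"otze and K\"unsch \cite{GoKu}. Less is expected under long-range dependence, because independent blocks cannot carry the memory of the series. Lahiri \cite{Lah} proved for the sample mean, and Tewes \cite{Tew} for the empirical process, that the bootstrap statistic needs a normalization of its own and has a Gaussian limit. So the method is consistent for Hermite rank one. Later work treats linear processes (Kim and Nordman \cite{KiNo}) and the choice of the block length (Zhang, Lahiri and Nordman \cite{ZLN}). The refinements known to us rely on a model for the observed series, either parametric Gaussian (Andrews, Lieberman and Marmer \cite{ALM}) or linear (Poskitt, Grose and Martin \cite{PGM}).

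Tewes points out that his theorem leaves the number $p$ of resampled blocks free. Tewes, Politis and Nordman \cite{TPN} show in great generality that $p$ does not affect the first-order limit. We ask whether there is nevertheless a correct number of blocks.

There is one, for the following reason. If the covariances decay like $k^{-D}$, then the $q$-th cumulant of the empirical distribution function at a point turns out to be $(c_q+o(1))n^{-(q-1)D}$. An average over $p$ independent blocks of length $l$ therefore has the cumulants $(c_q+o(1))(pl^D)^{-(q-1)}$. The single choice $p=(n/l)^D$ matches all of them. We prove that the resulting gain survives when the blocks are drawn from one strongly dependent sample. To the best of our knowledge this is the first proof of second-order correctness for the moving block bootstrap under long-range dependence. The idea of tuning a resample size to a third moment appears in survey sampling, see Rao and Wu \cite{RaWu}.

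\section{Main results}

Let $(X_i)$ be a stationary sequence of jointly Gaussian standard normal variables with covariances $\rho(k)=k^{-D}L(k)$, where $0<D<1$ and $L$ is slowly varying. We assume throughout that, in distribution,
\begin{equation}\label{S}
X_i=U_i+s\xi_i\quad\text{for some } s>0,
\end{equation}
where $(U_i)$ is stationary Gaussian and the $\xi_i$ are i.i.d.\ standard normal and independent of $(U_i)$. This holds whenever the spectral density is bounded away from zero, as for fractional Gaussian noise and invertible FARIMA processes.

We observe $Y_i=G(X_i)$, $i\le n$, for an unknown measurable $G$. Let $F$ be the distribution function of $Y_1$ and $F_n$ its empirical version. With the Hermite polynomials $H_q$ put
\[
J_q(x)=E[1_{\{Y_1\le x\}}H_q(X_1)],\qquad d_n^2=\Var(X_1+\dots+X_n),\qquad \e_n=d_n/n .
\]
Thus $\e_n^2\sim 2\rho(n)/((1-D)(2-D))$. We assume Hermite rank one, that is, $J_*=\sup_x|J_1(x)|>0$.

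The moving block bootstrap draws $p$ of the $N=n-l+1$ blocks $(Y_j,\dots,Y_{j+l-1})$, uniformly and with replacement. Let $F_n^*$ be the empirical distribution function of the $pl$ values obtained. A star on $P$, $E$ or $\Var$ means conditioning on the sample. In the case of rank one the known first-order results are the following, where $Z$ is standard normal and convergence is in the uniform topology.

\begin{TheA}[Dehling, Taqqu \cite{DeTa}]
The process $\e_n^{-1}(F_n-F)$ converges weakly to $J_1Z$.
\end{TheA}

\begin{TheB}[Tewes \cite{Tew}]
If $p,l\to\infty$ and $l=O(n^\beta)$ for some $\beta<1$, then $p^{1/2}\e_l^{-1}(F_n^*-E^*F_n^*)$ converges weakly to $J_1Z$ under $P^*$, in probability.
\end{TheB}

The two normalizations coincide if $p$ equals
\[
p_n=\frac{\e_l^2}{\e_n^2}\sim\Big(\frac nl\Big)^{D}\frac{L(l)}{L(n)} .
\]
We first show that $p_n$ is the correct number even when normalization plays no role. Fix $x$ with $J_1(x)\ne0$, let $\sigma_n^2=\Var F_n(x)$ and define
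\[
T_n=\frac{F_n(x)-F(x)}{\sigma_n},\qquad T_n^*=\frac{F_n^*(x)-E^*F_n^*(x)}{(\Var^*F_n^*(x))^{1/2}} .
\]
Statistics are given an arbitrary value where they are undefined. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and
\[
b=\frac{J_2(x)}{|J_1(x)|},\qquad
\theta=\frac{\int_0^1\big(\int_0^1|u-v|^{-D}dv\big)^2du}{\big(\int_0^1\int_0^1|u-v|^{-D}dv\,du\big)^2}.
\]

\begin{The}\label{main}
Let $l\to\infty$ and $l=O(n^\beta)$ for some $\beta<\min\{3/4,1/(1+D)\}$. Let $p$, which may depend on the sample, satisfy $P(p\ge n^\alpha)\to1$ for some $\alpha>0$. Put $\eta_n=\e_n(p_n/p)^{1/2}$. Then, uniformly in $t$,
\begin{align}
P(T_n\le t)&=\Phi(t)-\tfrac12\theta b\,\e_n(t^2-1)\phi(t)+o(\e_n),\label{E1}\\
P^*(T_n^*\le t)&=\Phi(t)-\tfrac12\theta b\,\eta_n(t^2-1)\phi(t)+o_P(\eta_n).\label{E2}
\end{align}
Consequently
\[
\sup_t|P^*(T_n^*\le t)-P(T_n\le t)|=\frac{\theta|b|}{2\sqrt{2\pi}}\,\e_n\Big|1-\sqrt{p_n/p}\Big|+o_P(\e_n+\eta_n).
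\]
If $J_2(x)\neq0$, this error is $o_P(\e_n)$ if and only if $p/p_n\to1$ in probability.
\end{The}

For $p=\lfloor n/l\rfloor$ we have $p_n/p\to0$. The bootstrap then has the same leading error as $\Phi$, whichever of the above block lengths is used. The condition $J_2(x)\ne0$ is the typical case: for strictly increasing $G$ one finds $b=-\Phi^{-1}(F(x))$. Although $F_n(x)$ is a lattice variable, no continuity correction is needed.

The correct number of blocks can be read off from the data.

\begin{Kor}\label{data}
Let $L(k)$ converge to a positive constant, and let $\hat v_k$ be the empirical variance of the means of $1_{\{Y_i\le x\}}$ over all blocks of length $k$. For
\[
l=\lfloor n^{1/2}\rfloor,\qquad p=\big\lceil \hat v_{\lfloor n^{1/4}\rfloor}/\hat v_{\lfloor n^{3/4}\rfloor}\big\rceil
\]
we have $p/p_n\to1$ in probability and $\sup_t|P^*(T_n^*\le t)-P(T_n\le t)|=o_P(n^{-D/2})$.
\end{Kor}

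For confidence bounds $\sigma_n$ has to be estimated, and this involves the unknown $D$. We use a Haar wavelet estimator in the spirit of Abry and Veitch \cite{AbVe}. Put
\[
w_{n,k}=\frac1{n-2k+1}\sum_{j=1}^{n-2k+1}\Big(\frac1k\sum_{i=j}^{j+k-1}\big(1_{\{Y_i\le x\}}-1_{\{Y_{i+k}\le x\}}\big)\Big)^2 .
\]
Fix $\gamma\in(1/2,1)$, let $k=\lfloor n^\gamma\rfloor$ and define
\[
\hat D=\log_2\frac{w_{n,k}}{w_{n,2k}},\qquad
\hat\sigma_n^2=\frac{w_{n,k}\,(k/n)^{\hat D}}{4(1-2^{-\hat D})},\qquad
\tilde T_n=\frac{F_n(x)-F(x)}{\hat\sigma_n}.
\]
In the bootstrap, compute $w_{l,\lfloor l^\gamma\rfloor}$ from each of the $p$ drawn blocks, call the average $w^*$, and set $\tilde T_n^*=T_n^*(E^*w^*/w^*)^{1/2}$.

\begin{The}\label{stud}
Let $D<1-\gamma$ and $\rho(j)=c_0j^{-D}+O(j^{-2D})$ with $c_0>0$. Let $l=\lfloor n^{1/2}\rfloor$ and $p_n/p=O_P(1)$. Then, uniformly in $t$,
\begin{align*}
P(\tilde T_n\le t)&=\Phi(t)+b\,\e_n\big(t^2-\tfrac12\theta(t^2-1)\big)\phi(t)+o(\e_n),\\
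P^*(\tilde T_n^*\le t)&=\Phi(t)+b\,\eta_n\big(t^2-\tfrac12\theta(t^2-1)\big)\phi(t)+o_P(\e_n).
\end{align*}
In particular, the studentized bootstrap with $p$ from Corollary \ref{data} is second-order correct.
\end{The}

This procedure uses no knowledge of $G$, $c_0$ or $D$ beyond the bound $D<1-\gamma$.

Theorems \ref{main} and \ref{stud} rest on the third cumulant. The last result involves all cumulants and the whole empirical process. Large deviations of strongly dependent Gaussian fields are known to occur at a reduced speed, see Bolthausen and Deuschel \cite{BoDe}. Here the speed is $\e_n^{-2}$.

\begin{The}\label{ld}
Let $l\to\infty$ with $\e_l^{-2}=o(\log n)$, and let $p$ be nonrandom. There are $y_0>0$ and a function $I:(0,y_0)\to(0,\infty)$ such that for $0<y<y_0$
\begin{align*}
\e_n^2\log P\Big(\sup_x|F_n(x)-F(x)|>y\Big)&\to-I(y),\\
\frac{p_n}{p}\,\e_n^2\log P^*\Big(\sup_x|F_n^*(x)-E^*F_n^*(x)|>y\Big)&\to-I(y)\quad\text{in probability}.
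\end{align*}
Hence the two logarithms are asymptotically equivalent if and only if $p\sim p_n$.
\end{The}

\begin{Bem}
The proof shows that $I(y)\sim y^2/(2J_*^2)$ as $y\to0$. It also shows that $I(y)\le y^2/(2J_*^2)-cy^3$ for some $c>0$ and small $y$, if $|J_1|$ attains its maximum at a point where $J_2\ne0$. The bootstrap then finds an exponent that the Gaussian limit misses. Taking $p\sim rp_n$ with $r\neq1$ and rescaling as in Theorem B does not help. It gives the exponent $rI(y/\sqrt r)$, which agrees with $I$ near zero only if $I$ is quadratic there.
\end{Bem}

\section{Preliminary results}

Let $A$ be a Borel set, later $\{G\le x\}$ or $\{G<x\}$. Write
\[
\mu=P(X_1\in A),\quad f=1_A-\mu,\quad J_q=E[f(X_1)H_q(X_1)],\quad \bar f_{j,k}=\frac1k\sum_{i=j}^{j+k-1}f(X_i),\quad \bar f_k=\bar f_{1,k}.
\]
Positive constants $c$ and $C$ may change from line to line. Up to and including Lemma \ref{two} they do not depend on $A$. Fix $D'<D$, as close to $D$ as needed. By Karamata's theorem and Potter's bounds, $k\e_k^2\to\infty$ and
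\begin{equation}\label{rv}
\sup_{j\ge k}|\rho(j)|\le C\e_k^2,\qquad \sup_i\sum_{j=1}^k|\rho(i-j)|\le Ck\e_k^2,\qquad \e_j^2\le C(k/j)^{D'}\e_k^2\quad(j\ge k).
\end{equation}

Our main tool is the tree formula of Brydges and Kennedy \cite{BrKe}.

\begin{Lem}[Brydges, Kennedy]\label{tree}
Let $(W_1,\dots,W_q)$, $q\ge2$, be centered Gaussian with covariances $C_{vv'}$. Let $V_1,\dots,V_q$ be smooth functions that are bounded together with each derivative. Then
\[
\operatorname{cum}(V_1(W_1),\dots,V_q(W_q))=\sum_\tau\prod_{\{v,v'\}\in\tau}C_{vv'}\int_{[0,1]^\tau}E\prod_{v=1}^qV_v^{(\deg v)}(W_v^t)\,dt .
\]
The sum is over the trees on $\{1,\dots,q\}$. The vector $W^t$ is centered Gaussian with the variances of $W$, and for $v\ne v'$ its covariance is $C_{vv'}$ times the smallest $t_e$ on the path from $v$ to $v'$.
\end{Lem}

For $V_v(u)=e^{i\lambda_vu}$ this is the connected part of Theorem II.1 in Abdesselam and Rivasseau \cite{AbRi}. The general case follows by Fourier inversion and a smooth cut-off.

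We use (\ref{S}) to smooth the indicator. Put $g(u)=Ef(u+s\xi_1)$ and
\[
V(\zeta,u)=\log Ee^{\zeta f(u+s\xi_1)}=-\zeta\mu+\log\big(1+(e^\zeta-1)(g(u)+\mu)\big).
\]
The function $g$ is entire, $|g+\mu|\le2$ on the strip $|\operatorname{Im}u|\le s$, and $Eg^{(q)}(U_1)=J_q$. For complex $|\zeta|\le c$, real $u$ and $q\ge0$, Cauchy's estimate gives
\begin{equation}\label{V}
|\partial_u^qV(\zeta,u)|\le C|\zeta|\,q!\,s^{-q},\qquad |\partial_u^qV(\zeta,u)-\zeta g^{(q)}(u)|\le C|\zeta|^2q!\,s^{-q}.
\end{equation}
For a finitely supported complex sequence $z$ let $|z|_1=\sum_j|z_j|$ and $\|z\|=\sup_i\sum_j|\rho(i-j)||z_j|$.

\begin{Lem}\label{K}
For $\|z\|\le c$ we have $E\exp(\sum_jz_jf(X_j))=e^{K(z)}$, where $K$ is holomorphic and $|K(z)|\le C|z|_1$. If $\|z+z'\|\le c$ and the supports of $z$ and $z'$ have distance at least $j\ge1$, then
\[
|K(z+z')-K(z)-K(z')|\le C\e_j^2\,|z+z'|_1^2 .
\]
\end{Lem}

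\begin{proof}
Conditioning on $U$ shows that the expectation equals $Ee^S$ with $S=\sum_jV(z_j,U_j)$. Let $K_q(z)$ be the $q$-th cumulant of $S$ divided by $q!$. For $q\ge2$ expand it by multilinearity and Lemma \ref{tree}. We have $|\Cov(U_i,U_j)|\le|\rho(i-j)|$, and removing leaves one at a time gives
\[
\sum_{j_1,\dots,j_q}\prod_v|z_{j_v}|\prod_{\{v,v'\}\in\tau}|\rho(j_v-j_{v'})|\le|z|_1\|z\|^{q-1}.
\]
There are $(q-2)!/\prod_v(m_v-1)!$ trees with degrees $m_1,\dots,m_q$. There are at most $4^q$ degree sequences, and $\prod_vm_v\le2^q$. Hence $\sum_\tau\prod_v(\deg v)!\le8^q(q-2)!$, and (\ref{V}) yields
\begin{equation}\label{Kq}
|K_q(z)|\le C^q|z|_1\|z\|^{q-1},\qquad q\ge1 .
\end{equation}
For small $\|z\|$ the series $\sum_qt^qK_q(z)$ therefore converges on $|t|<2$. Its exponential agrees with the entire function $Ee^{tS}$ near $t=0$, hence also at $t=1$. This proves the first claim with $K=\sum_qK_q$.

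In $K_q(z+z')-K_q(z)-K_q(z')$ only index tuples that meet both supports remain. Then one of the $q-1$ edges of the tree joins the two supports. Bound its covariance by $C\e_j^2$ and sum over the two remaining trees as before. This gives the bound $qC^q\e_j^2|z+z'|_1^2\|z+z'\|^{q-2}$, which can be summed over $q\ge2$.
\end{proof}

The next lemma is the precise form of the cumulant scaling described in the introduction.

\begin{Lem}\label{Lambda}
The functions $\Lambda_k(\lambda)=\e_k^2\log E\exp(\lambda\e_k^{-2}\bar f_k)$ are holomorphic and bounded by $C$ on $|\lambda|\le c$. They converge there, together with all derivatives, to a function $\Lambda=\Lambda_A$ with
\[
\Lambda(\lambda)=\tfrac12J_1^2\lambda^2+\tfrac12\theta J_1^2J_2\lambda^3+O(|\lambda|^4).
\]
\end{Lem}

\begin{proof}
Apply Lemma \ref{K} with $z_1=\dots=z_k=\zeta=\lambda/(k\e_k^2)$. By (\ref{rv}), $\|z\|\le C|\lambda|$, and $|z|_1=|\lambda|\e_k^{-2}$. This gives the bound. By (\ref{Kq}) and Vitali's theorem it suffices to find the limit of each $\e_k^2K_q(z)$.

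By (\ref{V}), $\e_k^2K_1(z)=O(|\zeta|)\to0$. For $q\ge2$ write the sum over indices as an integral over $y\in[0,1]^q$, with $j_v=\lceil ky_v\rceil$. If the $y_v$ are distinct, then
\[
\e_k^{-2}\Cov(U_{j_v},U_{j_{v'}})\to\chi(y_v-y_{v'}),\qquad\chi(y)=\tfrac12(1-D)(2-D)|y|^{-D}.
\]
Moreover, the coordinates of $W^t$ become independent, so by (\ref{V}) the expectation in Lemma \ref{tree}, divided by $\zeta^q$, tends boundedly to $\prod_vJ_{\deg v}$. Potter's bounds dominate each edge factor by $C|y_v-y_{v'}|^{-(1+D)/2}$, and the product of these bounds over a tree is integrable. Thus
\[
\Lambda(\lambda)=\sum_{q\ge2}\frac{\lambda^q}{q!}\sum_\tau\prod_vJ_{\deg v}\int_{[0,1]^q}\prod_{\{v,v'\}\in\tau}\chi(y_v-y_{v'})\,dy .
\]
For $q=2$ there is one tree, with integral $1$. For $q=3$ there are three, each with integral $\theta$.
\end{proof}

We turn to the blocks. For $k\le l$ define
\[
B_j=\bar f_{j,l}/\e_l,\qquad B_{j,k}=(\bar f_{j+l,k}-\bar f_{j,k})/\e_k,\qquad r_j=(1+|j|/l)^{-D'} .
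\]

\begin{Lem}\label{two}
Let $M(z)=Ee^{zB_1}$. For complex numbers $|z|,|w|\le c/\e_l$ we have $|\log M(z)|\le C|z|^2$ and
\[
Ee^{zB_i+wB_j}=M(z)M(w)e^{\Theta_{ij}(z,w)},\qquad|\Theta_{ij}(z,w)|\le Cr_{i-j}|zw|,
\]
with holomorphic $\Theta_{ij}$. The same holds for the sequence $(B_{j,k})_j$ and $|z|,|w|\le c/\e_k$.
\end{Lem}

\begin{proof}
Put $k=l$ in the first case. The weights satisfy the condition of Lemma \ref{K} and have $|\cdot|_1\le C\e_k^{-2}$. So $\log M$ and $\Theta_{ij}$ are bounded by $C\e_k^{-2}$. For $|i-j|\ge4l$ the second part of that lemma and (\ref{rv}) give $|\Theta_{ij}|\le Cr_{i-j}\e_k^{-2}$. Now $\log M$ has a double zero at $0$ and $\Theta_{ij}$ vanishes when $zw=0$. The claims follow from Schwarz's lemma.
\end{proof}

Let $\hat M(z)=N^{-1}\sum_{j\le N}e^{zB_j}$, and let $\hat\kappa_q$ be the cumulants of the empirical distribution of $B_1,\dots,B_N$. The skewness of a block is only of order $\e_l$, so these cumulants are needed with an error smaller than that.

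\begin{Lem}\label{cum}
If $l\to\infty$ and $l=O(n^\beta)$ with $\beta<1$, then $\hat\kappa_1\to0$ and $\hat\kappa_2\to J_1^2$ in probability. If $\beta<\min\{3/4,1/(1+D)\}$, then also
\[
\hat\kappa_3=3\theta J_1^2J_2\,\e_l+o_P(\e_l),\qquad\hat\kappa_q=o_P(\e_l)\quad(q\ge4).
\]
\end{Lem}

\begin{proof}
The cumulants of $B_1$ are $\kappa_q=\e_l^{q-2}\Lambda_l^{(q)}(0)$. Write $\hat M(z)/M(z)=1+\sum_{q\ge1}a_qz^q$. By Lemma \ref{two}, $Ea_q^2$ is the coefficient of $z^qw^q$ in $N^{-2}\sum_{i,j}e^{\Theta_{ij}(z,w)}$. By Cauchy's estimate the coefficient of $z^mw^{m'}$ in $\Theta_{ij}$ is $O(r_{i-j}\e_l^{m+m'-2})$, and it vanishes unless $m,m'\ge1$. Therefore
\[
Ea_q^2\le C_q\sum_{m=1}^q\e_l^{2(q-m)}N^{-2}\sum_{i,j}r_{i-j}^m .
\]
Define $\omega$ by $\omega^6=N^{-2}\sum_{i,j}r_{i-j}^3$ and put $\bar\omega=\max\{\omega,\e_l\}$. By Jensen's inequality and $r_j\le1$, the average of $r_{i-j}^m$ is at most $\omega^{2\min\{m,3\}}$. Hence $a_q=O_P(\bar\omega^{\min\{q,3\}})$.

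Taking logarithms shows that $\hat\kappa_q-\kappa_q$ is a fixed linear combination of products $a_{q_1}\cdots a_{q_m}$ with $q_1+\dots+q_m=q$. It follows that
\[
\hat\kappa_q-\kappa_q=O_P(\bar\omega^{\min\{q,3\}}).
\]
Finally $\omega^6\le C(l/n)^{\min\{3D',1\}}\log n\to0$. The stronger condition on $\beta$ says that $(1-\beta)\min\{3D,1\}>\beta D$, so it implies $\bar\omega^3=o(\e_l)$. Now apply Lemma \ref{Lambda}.
\end{proof}

From now on $J_1\ne0$, unless stated otherwise. The overlap of the blocks provides a substitute for Cram\'er's condition.

\begin{Lem}\label{cramer}
Let $l\to\infty$ and $l=O(n^\beta)$ with $\beta<1$. For every $\delta>0$ there is $c>0$ such that, with probability tending to one, $|\hat M(iu)|\le1-c$ for all $\delta\le|u|\le cd_l$.
\end{Lem}

\begin{proof}
The numbers $\Lambda_k''(0)=\e_k^{-2}\Var\bar f_k$ are positive by (\ref{S}) and tend to $J_1^2$. Since $|\Cov(f(X_i),f(X_j))|\le|\rho(i-j)|$, we have $EB_{j,k}^2\ge2\Lambda_k''(0)-C(k/l)^{D'}$ for $k\le l/2$. So there are $c_1,c_2>0$ with $EB_{j,k}^2\ge2c_1$ for all $k\le c_2l$.

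Lemma \ref{two} and Cauchy's estimate give $EB_{j,k}^4\le C$ and $|\Cov(B_{i,k}^q,B_{j,k}^q)|\le Cr_{i-j}$ for $q=2,4$. The averages of $B_{j,k}^q$ thus have variance $O((l/n)^{D'})$. By Chebyshev's inequality, with probability tending to one,
\[
N^{-1}\sum_{j\le N-k}B_{j,k}^2\ge c_1,\qquad N^{-1}\sum_{j\le N-k}B_{j,k}^4\le C
\]
hold for all the $O(\log n)$ powers of two $k\le c_2l$.

Now $B_{j+k}-B_j=(d_k/d_l)B_{j,k}$. With $v=|u|d_k/d_l$ we obtain
\[
4\big(1-|\hat M(iu)|^2\big)=\frac4N\sum_{j\le N}|e^{iuB_j}-\hat M(iu)|^2\ge\frac1N\sum_{j\le N-k}|e^{iuB_{j+k}}-e^{iuB_j}|^2\ge c_1v^2-Cv^4 .
\]
For the largest admissible $k$ the ratio $d_k/d_l$ is bounded below. Choose $v_0>0$ smaller than $\delta$ times this bound, and so small that $c_1v^2-Cv^4>0$ on $[v_0,2v_0]$. Since $d_1=1$ and $d_{2k}\le2d_k$, for each $\delta\le|u|\le v_0d_l$ some admissible $k$ gives $v\in[v_0,2v_0]$.
\end{proof}

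The last lemma is needed only for studentization. Here $\|\cdot\|_q$ is the $L^q$ norm.

\begin{Lem}\label{haar}
Let $\rho$ and $D$ be as in Theorem \ref{stud}, let $k\asymp n^\gamma$ and $u_k=4(\e_k^2-\e_{2k}^2)$. There is $\delta>0$ such that
\[
\frac{w_{n,k}}{J_1^2u_k}=1+\frac{2J_2}{J_1^2}\bar f_n+R'+R'',
\]
where $\|R''\|_2\le C\e_n^{3/2}n^{-\delta}$ and, for every $q\ge2$, $\|R'\|_q\le C_q\e_nn^{-\delta}$ and $\|R''\|_q\le C_qn^{-\delta}$.
\end{Lem}

\begin{proof}
Note that $D<1/2$, $\e_k^2=c\,k^{-D}(1+O(k^{-D}))$ and $u_k\asymp k^{-D}$. Call a term negligible if it obeys the bound claimed for $R'$. On a fixed Wiener chaos it suffices to check $q=2$, by hypercontractivity. Put $f_2=f-J_1H_1$ and $f_3=f_2-J_2H_2/2$. We first show
\begin{equation}\label{f2}
\Big\|\frac1m\sum_{i\le m}f_2(X_i)\Big\|_q\le C_qm^{-D}\qquad(m\ge1).
\end{equation}
Given $U$ the summands are independent. So the mean differs by $O(m^{-1/2})$ in $L^q$ from $Q=m^{-1}\sum_i(g(U_i)-J_1U_i)$. As a function of a standard Gaussian vector, $Q$ satisfies $EQ=0$ and $E\nabla Q=0$. The squared Hilbert--Schmidt norm of its Hessian is at most $Cm^{-2}\sum_{i,j}\rho(i-j)^2\le Cm^{-2D}$. Two applications of the dimension-free Gaussian inequality $\|\Psi-E\Psi\|_q\le C_q\||\nabla\Psi|_{HS}\|_q$ for vector-valued $\Psi$ (Pisier \cite{Pis}) give (\ref{f2}).

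Write $\Delta_jh=\sum_i\psi_{i-j}h(X_i)$, where $\psi$ equals $1/k$ on $[0,k)$, $-1/k$ on $[k,2k)$ and $0$ elsewhere. Then $\Var\Delta_jH_1=u_k$, and $w_{n,k}$ is the average over $j\le n'=n-2k+1$ of
\[
J_1^2(\Delta_jH_1)^2+2J_1\,\Delta_jH_1\,\Delta_jf_2+(\Delta_jf_2)^2 .
\]

\emph{The squares.} By (\ref{f2}) the last term contributes $O(k^{-D})$ in $L^q$ after division by $u_k$. This is negligible because $\gamma>1/2$. Since $\sum_i\psi_i=0$, the assumption on $\rho$ bounds the correlation of $\Delta_iH_1$ and $\Delta_jH_1$ by $C(1+|i-j|/k)^{-1}+Ck^{-D}$. So the average of $(\Delta_jH_1)^2/u_k-1$ has variance $O(k/n+k^{-2D})$. It is negligible because $1/2<\gamma<1-D$.

\emph{The product.} The middle term contributes $2(J_1u_kn')^{-1}\sum_{i\le n}Z_if_2(X_i)$, where $Z_i=\sum_{j\le n'}\psi_{i-j}\Delta_jH_1$. The $Z_i$ are Gaussian and
\[
|\Cov(Z_i,X_j)|+|\Cov(Z_i,Z_j)|\le C(k+|i-j|)^{-D}.
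\]
Moreover $c_i=\Cov(Z_i,X_i)$ equals $u_k$ for $2k\le i\le n'$. We split
\[
Z_if_2(X_i)=J_2c_iX_i+\tfrac12J_2\big(Z_iH_2(X_i)-2c_iX_i\big)+Z_if_3(X_i).
\]
The first part contributes $2(J_2/J_1)n^{-1}\sum_iX_i$, up to a negligible boundary term of order $d_k/n$. By (\ref{f2}) we may replace this by $2J_2J_1^{-2}\bar f_n$.

The bracket in the second part lies in the third chaos. With $\rho=\rho(i-j)$ its covariances are
\[
2\Cov(Z_i,Z_j)\rho^2+4\Cov(Z_i,X_j)\Cov(X_i,Z_j)\rho=O\big(k^{-D}(1+|i-j|)^{-2D}\big).
\]
Its contribution has variance $O(k^Dn^{-2D})$ and is negligible.

The third part defines $R''$. Two Gaussian integrations by parts give
\begin{align*}
E[Z_iZ_jf_3(X_i)f_3(X_j)]={}&\Cov(Z_i,Z_j)E[f_3(X_i)f_3(X_j)]\\
&+\sum_{v,v'\in\{i,j\}}\Cov(Z_i,X_v)\Cov(Z_j,X_{v'})E\big[\partial_v\partial_{v'}\big(f_3(X_i)f_3(X_j)\big)\big].
\end{align*}
Here we first smooth $f_3$ by the Ornstein--Uhlenbeck semigroup, which only shrinks its Hermite coefficients, and then pass to the limit in $L^4$. For $|\rho|\le1/2$ the Hermite expansion bounds the right-hand side by $C(k^{-D}|\rho|^3+k^{-2D}\rho^2)$. For the finitely many other lags H\"older's inequality gives the same bound for the left-hand side. Thus
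\[
E(R'')^2\le C\big(k^Dn^{-\min\{3D,1\}}\log n+n^{-2D}\big).
\]
This is of the required order, because $(\gamma+3/2)D<(5/2-D)D<\min\{3D,1\}$ for $D<1/2$. Finally, (\ref{f2}) also holds for $H_2$ and hence for $f_3$, so $\|R''\|_q\le Cu_k^{-1}\|\Delta_1H_1\|_{2q}\|\Delta_1f_3\|_{2q}\le C_qk^{-D/2}$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
The function $\Phi(t)-\kappa(t^2-1)\phi(t)/6$ has Fourier--Stieltjes transform $e_\kappa(t)=e^{-t^2/2}(1+\kappa(it)^3/6)$. Let $\eta\to0$ and $\kappa=O(\eta)$. By Esseen's smoothing inequality, a distribution function with characteristic function $\varphi$ is uniformly within $o(\eta)$ of this function if
\begin{equation}\label{ess}
\int_{|t|\le C_0/\eta}\frac{|\varphi(t)-e_\kappa(t)|}{|t|}\,dt=o(\eta)\quad\text{for every }C_0 .
\end{equation}

\emph{The original statistic.} Lemma \ref{Lambda} gives $\sigma_n\sim|J_1|\e_n$. For $|t|\le c/\e_n$ it gives
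\[
\log Ee^{itT_n}=\e_n^{-2}\Lambda_n(it\e_n^2/\sigma_n)=-t^2/2+\kappa(it)^3/6+O(\e_n^2t^4),\qquad\kappa=(3\theta b+o(1))\e_n .
\]
For small $c$ the last two terms together are at most $t^2/4$ in modulus. So this range contributes $O(\e_n^2)$ to (\ref{ess}) with $\eta=\e_n$.

For $c/\e_n\le|t|\le C_0/\e_n$ we integrate by parts, as is customary in Malliavin calculus. Put $\zeta=it/(n\sigma_n)$, which tends to zero uniformly, and
\[
\Psi=E[e^{itT_n}\mid U]=\exp\Big(\sum_{j\le n}V(\zeta,U_j)\Big).
\]
Let $W=d_n^{-1}\sum_{j\le n}U_j$, $h_j=\Cov(U_j,W)$ and $\partial=\sum_jh_j\partial/\partial U_j$. Then $|h_j|\le C\e_n$, $\sum_jh_j\sim d_n$, and $E[\partial Q]=E[WQ]$ for smooth $Q$ whose derivatives grow at most polynomially. We have $\partial\Psi=\Gamma\Psi$ with $\Gamma=\sum_jh_j\partial_uV(\zeta,U_j)$. From (\ref{rv}), (\ref{V}) and the Gaussian Poincar\'e inequality,
\[
|E\Gamma|\sim|t|,\qquad\|\Gamma-E\Gamma\|_2\le C|\zeta|\e_nd_n\le C,\qquad|\partial\Gamma|\le Cn\e_n^2|\zeta|\le C .
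\]
With $Q_1=W-(\Gamma-E\Gamma)$, integration by parts gives $(E\Gamma)E[Q\Psi]=E[(Q_1Q-\partial Q)\Psi]$. Taking $Q=1$ and then $Q=Q_1$ we get
\[
(E\Gamma)^2E\Psi=E[(Q_1^2-\partial Q_1)\Psi]=O(1),
\]
because $|\Psi|\le1$. Hence $|Ee^{itT_n}|\le Ct^{-2}$, and this range also contributes $O(\e_n^2)$. This proves (\ref{E1}).

\emph{The bootstrap statistic.} Under $P^*$, $T_n^*$ is the standardized sum of $p$ independent draws from $B_1,\dots,B_N$. Note that $\eta_n=\e_lp^{-1/2}$. By Lemma \ref{cum} the third cumulant of $T_n^*$ is
\[
\kappa=\hat\kappa_3\hat\kappa_2^{-3/2}p^{-1/2}=(3\theta b+o_P(1))\eta_n .
\]
Choose an even $q_0>4$ with $n^{-\alpha(q_0-4)/2}\le\e_l$ for large $n$. Outside an event of arbitrarily small probability we have, with fixed constants,
\[
p\ge n^\alpha,\qquad \hat\kappa_2\ge c,\qquad N^{-1}\sum_jB_j^{q_0}\le C,\qquad|\hat\kappa_q|\le C\e_l\quad(3\le q<q_0).
\]
Put $u=t(p\hat\kappa_2)^{-1/2}$. For $|u|\le\delta$, with $\delta$ small, Taylor's formula of order $q_0$ for $\log\hat M(iu)$ yields
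\[
\log E^*e^{itT_n^*}=-t^2/2+\kappa(it)^3/6+O\big(p\e_lu^4+pu^{q_0}\big).
\]
The last two terms together are at most $t^2/4$ in modulus. By the choice of $q_0$ the remainder is $O(\e_lp^{-1}(t^4+t^{q_0}))$. So this range contributes $O(\e_l/p)=o(\eta_n)$ to (\ref{ess}) with $\eta=\eta_n$.

In the remaining range, $\delta\le|u|\le C/\e_l$. Since $1/\e_l=o(d_l)$, Lemma \ref{cramer} applies. The contribution is then $O(e^{-cp}\log n)=o(\eta_n)$ with probability tending to one. All bounds are uniform in $p\ge n^\alpha$, so $p$ may depend on the sample. This proves (\ref{E2}). The remaining statements follow from $\sup_t|t^2-1|\phi(t)=\phi(0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{data}]
By the first part of Lemma \ref{cum}, $\hat v_k=\e_k^2(J_1^2+o_P(1))$ for both values of $k$. Hence $p=n^{D/2}(1+o_P(1))$, while $p_n\sim n^{D/2}$. Theorem \ref{main} applies with $\beta=1/2$.
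\end{proof}

\begin{proof}[Proof of Theorem \ref{stud}]
The assumption on $\rho$ and the Hermite expansion give
\[
\sigma_n^2=J_1^2\e_n^2(1+O(n^{-D})),\qquad u_k=4(1-2^{-D})(n/k)^D\e_n^2(1+O(k^{-D})).
\]
Apply Lemma \ref{haar} with $k$ and with $2k$. By Markov's inequality and (\ref{E1}), outside an event of probability $o(\e_n)$ all remainders are at most $\e_nn^{-\delta/2}$ and $|T_n|\le\log n$. The linear term in the lemma is the same for $k$ and $2k$, so it cancels in $\hat D$. Thus, for some $\delta'>0$,
\[
\hat D-D=O(\e_nn^{-\delta'}),\qquad\hat\sigma_n^2/\sigma_n^2=1+2b\e_nT_n+O(\e_nn^{-\delta'}\log n).
\]
It follows that $\tilde T_n=T_n-b\e_nT_n^2+o(\e_n)$, uniformly outside the exceptional event. For $|t|\le\frac12\log n$ we can invert this relation and use (\ref{E1}) to get
\[
P(\tilde T_n\le t)=P(T_n\le t+b\e_nt^2)+o(\e_n).
\]
Another application of (\ref{E1}) gives the first expansion. It extends to all $t$ by monotonicity.

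For the bootstrap apply Lemma \ref{haar} to each block, with $l$ in place of $n$. The total remainder $R_j$ of block $j$ satisfies $\|R_j\|_2\le C\e_ll^{-\delta}$ and $\|R_j\|_q\le C_ql^{-\delta}$. Let $R^*$ be its average over the drawn blocks. Then
\[
\frac{w^*}{E^*w^*}=1+2\hat b\,\eta_nT_n^*+\hat c\,(R^*-E^*R^*),
\]
where $\hat b$ and $\hat c$ depend only on the sample. By Lemma \ref{cum} they tend to $b$ and $1$ in probability. Since $p_n\asymp1/\e_n$, both $\eta_n$ and $1/p$ are $O_P(\e_n)$. Rosenthal's inequality gives
\[
E^*|R^*-E^*R^*|^q\le C_q\Big(\frac1{pN}\sum_jR_j^2\Big)^{q/2}+\frac{C_q}{p^{q-1}N}\sum_j|R_j|^q=O_P(\e_n^{q-1}l^{-q\delta}).
\]
For large $q$ this implies $P^*(|R^*-E^*R^*|>\e_nl^{-\delta/2})=o_P(\e_n)$. By (\ref{E2}) also $P^*(|T_n^*|>\log n)=o_P(\e_n)$. Outside these two events $\tilde T_n^*=T_n^*-\hat b\eta_n(T_n^*)^2+o_P(\e_n)$ uniformly. We conclude as before, with (\ref{E2}) in place of (\ref{E1}).
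\end{proof}

\begin{proof}[Proof of Theorem \ref{ld}]
Let $A$ run through the sets $\{G\le x\}$ and $\{G<x\}$, now allowing $J_1=0$. With $c$ small enough for Lemmas \ref{Lambda} and \ref{two}, define
\[
I_A(y)=\sup_{-c\le\lambda\le c}\big(\lambda y-\Lambda_A(\lambda)\big),\qquad I(y)=\inf_A\min\{I_A(y),I_A(-y)\}.
\]
The function $I$ is Lipschitz. The bounds in Lemma \ref{Lambda} are uniform in $A$, so there is $y_0>0$ for which the following holds whenever $|y|<y_0$. If $J_1^2\ge J_*^2/2$, the equation $\Lambda_A'(\lambda)=y$ has a solution in a neighborhood of zero on which $\Lambda_A''>0$, and
\[
I_A(y)=\frac{y^2}{2J_1^2}-\frac{\theta J_2}{2J_1^4}y^3+O(y^4).
\]
If $J_1^2<J_*^2/2$, the choice $\lambda=2y/J_*^2$ gives $I_A(y)\ge y^2/J_*^2-C|y|^3$. Hence, for small $y_0$, only sets of the first kind matter in the infimum, and $I(y)=y^2/(2J_*^2)+O(y^3)$ is positive and finite.

Let $\hat F$ be a sequence of random distribution functions and let $\nu\to\infty$. Write $S_A$ for $\hat F(x)-F(x)$ or $\hat F(x-)-F(x-)$, according to the type of $A$. We claim that
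\begin{equation}\label{mgf}
\nu^{-1}\log Ee^{\lambda\nu S_A}\to\Lambda_A(\lambda)\quad\text{for all $A$ and }-c\le\lambda\le c
\end{equation}
implies $\nu^{-1}\log P(\sup|\hat F-F|>y)\to-I(y)$ for $0<y<y_0$.

For the upper bound fix $\delta>0$. As in the Glivenko--Cantelli theorem, there are finitely many sets $A$, depending only on $F$ and $\delta$, with $\sup|\hat F-F|\le\max_A|S_A|+\delta$. Chernoff's bound shows that the upper limit is at most $-I(y-\delta)$. Now let $\delta\to0$.

For the lower bound we use the local form of the G\"artner--Ellis theorem (Plachky and Steinebach \cite{PlSt}). It says that if (\ref{mgf}) holds near some $\lambda>0$ and $\Lambda_A$ is differentiable and strictly convex there, then $\nu^{-1}\log P(S_A>\Lambda_A'(\lambda))\to\Lambda_A(\lambda)-\lambda\Lambda_A'(\lambda)$. Apply it to $S_A$ or $-S_A$, for a set of the first kind that nearly attains the infimum. This proves the claim.

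For $\hat F=F_n$ and $\nu=\e_n^{-2}$, condition (\ref{mgf}) is Lemma \ref{Lambda}. For $\hat F=F_n^*$ under $P^*$ take $\nu=p\e_l^{-2}=(p/p_n)\e_n^{-2}$. With $z=\lambda/\e_l$, independence of the drawn blocks gives
\[
\nu^{-1}\log E^*e^{\lambda\nu S_A}=\e_l^2\log\hat M(z)=\Lambda_l(\lambda)+\e_l^2\log\big(\hat M(z)/M(z)\big).
\]
The ratio $\hat M(z)/M(z)$ has mean one. By Lemma \ref{two} its variance is
\[
N^{-2}\sum_{i,j}\big(e^{\Theta_{ij}(z,z)}-1\big)\le C\e_l^{-2}e^{C\e_l^{-2}}(l/n)^{D'}=n^{-D'+o(1)},
\]
since $\e_l^{-2}=o(\log n)$. So (\ref{mgf}) holds in probability for each $A$ and $\lambda$. The argument above uses only countably many sets $A$ and, by convexity, countably many $\lambda$. Passing to almost surely convergent subsequences, we obtain the asserted limit with $F$ in place of $E^*F_n^*$.

Finally, $E^*S_A=\e_l\hat\kappa_1\to0$ in probability for each $A$, and hence $\sup|E^*F_n^*-F|\to0$ in probability. As $I$ is continuous, the centering does not affect the limit.
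\end{proof}

\end{document}
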